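# Bound tightening over connected feasible regions: polynomial time on chains and the optimal exponent on trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cabassi, Consolini and Locatelli studied constraints $x_i\le g_j(\mathbf x)$ over a box $[\mathbf 0,\mathbf u]\subset\mathbb R^n$, with continuous, nonnegative and monotone right-hand sides. In at most $\sum_i u_i/\varepsilon$ iterations, their procedure finds an upper bound for all feasible points which violates no constraint by more than $\varepsilon$. We show that, if the feasible region is connected, such a bound can be found with $n^{\chi}L^{\chi+1}$ evaluations of each constraint. Here $L$ is of order $\log(\max_i u_i/\varepsilon)$ and $\chi$ is a depth parameter of the dependency graph. It is at most one when each variable is bounded through its two neighbours in a chain, and at most the pathwidth when the graph is a forest. For fixed $\chi$ and $L=n^{o(1)}$, a variant evaluates each constraint only $n^{o(1)}$ times. For deterministic algorithms that access the constraints by evaluation, we prove that the exponent $\chi+1$ of $L$ is optimal for every $\chi\ge1$, already on trees, and that connectedness cannot be dropped. As an application, velocity planning with acceleration limits and the nonconvex lower jerk limit is solved to inverse-polynomial accuracy in almost linear time.

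KEYWORDS: Range Reduction, Monotone Constraints, Tarski Fixed Points, Pathwidth, Velocity Planning.

## 1 Introduction

Feasibility-based range reduction shrinks the box of an optimization problem without losing feasible points. It is usually carried out by propagating bounds through the constraints, and this may converge very slowly (see, e.g., [2, 3]).

Cabassi, Consolini and Locatelli [4] considered constraints that bound one variable by a monotone function of some of the others. The feasible region then has a component-wise maximum $\bar{\mathbf x}$, which gives the best possible upper bounds. They proved that their graph algorithm finds $\bar{\mathbf x}$ in one iteration under a superiority condition, a case related to Knuth's generalization of Dijkstra's algorithm [19]. For the general case they proved that it reaches a constraint violation of at most $\varepsilon$ within $\sum_i u_i/\varepsilon$ iterations [4, Observation 3.2]. This bound is exponential in the number of digits of accuracy, and it is the result improved here.

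Later work has followed two lines. The first exploits the form of the constraints.

- Other propagation orders, and contracting linear constraints, are studied in [8].
- Linear constraints linking two consecutive variables are handled in linear time in [10, 11]. Linear programs of small treewidth are solved to high accuracy in nearly linear time in [13].
- Jerk limits link three consecutive variables. They are linearized in [9]. Chen and Ding [7] show that the nonlinear lower jerk limit itself belongs to the monotone class, and compute $\bar{\mathbf x}$ by an accelerated iteration.

The second line concerns fixed points of arbitrary monotone maps of a grid, and it applies to our problem when the feasible region is connected (Remark 3.1). For $n$ variables of $L$ bits each, nested bisection takes $O(L^n)$ evaluations [12], and the exponent was reduced in, e.g., [6, 17]. The best running time we know of is $L^{O(\log^2n)}$ [23]. No polynomial bound holds in general, since $(L/\operatorname{polylog}n)^{\Omega(\log n)}$ evaluations are needed [5]. On a chain, repeated bisection of the middle variable still gives only $L^{O(\log n)}$. A polynomial algorithm has been announced for contractions in the maximum norm (see the exposition [16]), but we make no Lipschitz assumption.

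We show how the complexity depends on the graph of the constraints. If the feasible region is connected, then $n^\chi L^{\chi+1}$ evaluations of each constraint suffice, where $\chi$ is the depth defined in Section 2. For the chains arising in velocity planning this is $nL^2$, with arbitrary continuous monotone functions. For fixed $\chi$, the power of $n$ can be made arbitrarily small at the price of a larger power of $L$.

The new bound needs connectedness, which [4] does not, and it is an improvement only when $\chi$ is small. We prove that restrictions of both kinds are unavoidable for deterministic algorithms based on evaluations. Without connectedness, order $1/\varepsilon$ evaluations are needed with two variables. With connectedness, order $L^{p+1}$ evaluations are needed on a tree of pathwidth at most $p$.

Several ideas come from earlier work. The algorithm combines a discrete form of the shooting method for boundary value problems [18] with nested bisection [12]. Its use of a cheap decision procedure to guide an expensive search is in the spirit of parametric search [21]. Lower bounds through nested searches go back to Etessami et al. [15], and were extended to higher dimension in [5, 20, 22]. What we add to these is a construction whose constraints are local on a tree and whose exponent matches that of the algorithm.

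The rest of the paper is organized as follows. Section 2 describes the problem class. Section 3 gives the algorithm and the main theorem. Section 4 proves the lower bounds. Section 5 deals with velocity planning, and Section 6 lists what remains open.

## 2 Description of the problem class

We use the setting of [4]. Let $N=\{1,\dots,n\}$, $M=\{1,\dots,m\}$, $B_{\mathbf u}=[\mathbf 0,\mathbf u]$ with $\mathbf u\ge\mathbf 0$ and $\mathbf u\neq\mathbf 0$, and

$$\Omega=\{\mathbf x\in B_{\mathbf u}\ :\ x_{i_j}\le g_j(\mathbf x),\ j\in M\}. \tag{1}$$

Each $g_j$ is continuous, nonnegative and nondecreasing on $B_{\mathbf u}$, and depends only on the variables in a set $K_j\subseteq N\setminus\{i_j\}$. The set $\Omega$ is compact and contains $\mathbf 0$. It is closed under the component-wise maximum $\vee$, so it has a greatest element $\bar{\mathbf x}$.

**Definition 2.1** *For $\varepsilon>0$, a point $\boldsymbol\xi\in B_{\mathbf u}$ is an* $\varepsilon$-bound *if $\boldsymbol\xi\ge\bar{\mathbf x}$ and*

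$$\xi_{i_j}\le g_j(\boldsymbol\xi)+\varepsilon\qquad\forall j\in M. \tag{2}$$

These are the two properties guaranteed for the output of Algorithm 1 of [4]. We set

$$\nu_i=\lceil u_i/\varepsilon\rceil,\qquad L=1+\Big\lceil\log_2\big(1+\max_i\nu_i\big)\Big\rceil .$$

The next observation shows that $\Omega$ is connected under the superiority condition and in all the examples of this class in [4].

**Observation 2.1** *The set $\Omega$ is connected in each of the following cases:*

*(i) $g_j(\mathbf x)\ge x_i$ for all $j\in M$, $i\in K_j$ and $\mathbf x\in B_{\mathbf u}$ (superiority);*

*(ii) $g_j(\lambda\mathbf x)\ge\lambda g_j(\mathbf x)$ for all $j\in M$, $\lambda\in[0,1]$ and $\mathbf x\in B_{\mathbf u}$. This holds in particular for concave or affine functions.*

*Proof.* Let $\mathbf x\in\Omega$. In case (ii), the segment from $\mathbf 0$ to $\mathbf x$ lies in $\Omega$.

In case (i), replace every $x_i$ by $\min\{x_i,t\}$, where $t\ge0$. If no argument of $g_j$ changes, constraint $j$ still holds. Otherwise some argument equals $t$, so $g_j$ is at least $t$ and the constraint holds again. Varying $t$ joins $\mathbf 0$ to $\mathbf x$ within $\Omega$. □

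The *dependency graph* $G$ is the undirected graph on $N$ with an edge $\{i_j,i\}$ for each $j\in M$ and $i\in K_j$. For three-point constraints $x_i\le g_j(x_{i-1},x_{i+1})$ it is contained in a path.

**Definition 2.2** *A* spine *of a connected graph $H$ is a nonempty sequence of distinct vertices $v_1,\dots,v_r$ such that:*

- *two of these vertices are adjacent only if they are consecutive;*
- *each component of $H-\{v_1,\dots,v_r\}$ is adjacent to exactly one of them.*

*The* depth *$\chi(H)$ is $0$ if $H$ has one vertex. Otherwise it is the least $p\ge1$ for which $H$ has a spine whose removal leaves only components of depth at most $p-1$. The depth of a disconnected graph is the largest depth of a component.*

Any single vertex is a spine, so the depth is defined for every graph. We write $\chi=\chi(G)$ and assume that spines attaining it are given.

Recall that a path decomposition is a sequence of vertex sets, called bags, which cover all vertices and edges and in which each vertex occupies consecutive bags. The pathwidth is the least $p$ for which bags of size at most $p+1$ suffice.

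**Observation 2.2** *A path has depth at most $1$ and a cycle has depth at most $2$. The depth of a forest is at most its pathwidth.*

*Proof.* A path is its own spine, and deleting one vertex from a cycle leaves a path.

For forests we use a standard argument (cf. [14]). A tree of pathwidth $0$ is a single vertex. In a tree of pathwidth $p\ge1$, take an optimal decomposition with nonempty bags, and join a vertex of the first bag to a vertex of the last bag. This path is a spine and meets every bag. Its removal therefore leaves trees of pathwidth at most $p-1$, and induction applies. □

## 3 Detection of an $\varepsilon$-bound

### 3.1 Reduction to a discrete problem

A *system* consists of variables $z_i\in\{0,\dots,\nu_i\}$ and one predicate $P_i(\mathbf z)$ for each variable, such that:

- **(P1)** $P_i(\mathbf z)$ holds whenever $z_i=0$;
- **(P2)** if $P_i(\mathbf z)$ holds, $\mathbf z'\ge\mathbf z$ and $z'_i=z_i$, then $P_i(\mathbf z')$ holds.

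We require no monotonicity of $P_i$ in $z_i$. This freedom will be needed in Section 3.3.

A point is *feasible* if all predicates hold there. A *climb* is a finite sequence of points starting at $\mathbf 0$, in which each step raises one variable $i$ by one unit and $P_i$ holds at the new point. A *solution* is a feasible point which is component-wise at least as large as every point of every climb.

Given a set $S$ of variables and values $\mathbf y$ for the others, we denote by $(S,\mathbf y)$ the system formed by the variables and predicates in $S$. Property (P2) immediately gives the following fact.

- **(R)** Suppose that, along a climb, the outside variables on which the predicates in $S$ depend never exceed $\mathbf y$. Then the restriction of the climb to $S$, with repetitions removed, is a climb of $(S,\mathbf y)$.

We now associate a system with (1). For a grid point $\mathbf z$, put $\hat z_i=\min\{\varepsilon z_i,u_i\}$, and define

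$$P_i(\mathbf z):\qquad \hat z_i\le g_j(\hat{\mathbf z})+\varepsilon\quad\text{for all } j \text{ with } i_j=i. \tag{3}$$

Nonnegativity of the $g_j$ gives (P1), and monotonicity gives (P2). The predicate $P_i$ involves only $i$ and its neighbours in $G$.

**Lemma 3.1** *If $\mathbf z$ is a solution of system (3), then $\hat{\mathbf z}$ satisfies (2), and $\hat{\mathbf z}\ge\mathbf x$ for every $\mathbf x$ in the connected component of $\Omega$ containing $\mathbf 0$.*

*Proof.* Feasibility of $\mathbf z$ is exactly (2). Let $\mathbf z^\circ$ be the end of a climb that cannot be extended, and put $\mathbf y=\hat{\mathbf z}^\circ$. Then $\mathbf y\le\hat{\mathbf z}$.

Suppose that $y_i<u_i$. Then $z^\circ_i<\nu_i$, so $P_i$ fails when $z_i^\circ$ is raised by one. The functions in $P_i$ do not depend on $x_i$. Hence some constraint $j(i)$ on $x_i$ satisfies $g_{j(i)}(\mathbf y)+\varepsilon<y_i+\varepsilon$, that is, $g_{j(i)}(\mathbf y)<y_i$.

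By continuity and monotonicity there is $\eta>0$ such that $g_{j(i)}(\mathbf x)<y_i$ for all these $i$ and all $\mathbf x\in B_{\mathbf u}$ with $\mathbf x\le\mathbf y+\eta\mathbf 1$. Thus every $\mathbf x\in\Omega$ with $\mathbf x\le\mathbf y+\eta\mathbf 1$ satisfies $\mathbf x\le\mathbf y$. The set $\{\mathbf x\in\Omega:\mathbf x\le\mathbf y\}$ is therefore both open and closed in $\Omega$. It contains $\mathbf 0$, and so it contains the component of $\mathbf 0$. □

**Remark 3.1** *For system (3), let $F_i(\mathbf z)$ be the largest value of variable $i$ for which $P_i$ holds, with the other variables as in $\mathbf z$. The map $F$ is monotone, and each of its fixed points is a solution. This is how the general algorithms cited in the Introduction apply to our problem.*

### 3.2 Chains

Consider a system with variables $s,\dots,t$ and predicates $P_i(z_{i-1},z_i,z_{i+1})$, where $z_{s-1}=\alpha$ and $z_{t+1}=\omega$ are fixed. At a free end, the boundary value is a dummy.

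Given $a$, $b$ and an interval of values for variable $i+1$, a *scan* of variable $i$ finds the least $c$ in the interval for which $P_i(a,b,c)$ holds, or reports that there is none. By (P2), bisection does this with at most $L$ evaluations of $P_i$. All of them have the same middle argument $b$.

Algorithm 1 tries to raise a variable $e$ above its value at a feasible point $\mathbf z$. It raises variable $e+1$ just enough to support the new value, then variable $e+2$ just enough to support that one, and so on.

**Algorithm 1:** `Shoot`

```
Data: index e, feasible point z, trial point d ≥ z with d_i = z_i for i > e
for i = e, ..., t do
    Scan i: find the least c in [z_{i+1}, ν_{i+1}] such that P_i(d_{i-1}, d_i, c)
            (for i = t the only allowed value is c = z_{t+1} = ω)
    if there is no such c then return failure
    if c = z_{i+1} then return success and d
    Set d_{i+1} = c
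end
```

Algorithm 2 uses this test to bisect at most $k$ selected variables, from left to right, and treats the gaps between them recursively. The integer $k\ge1$ is fixed throughout. When $D=1$, every variable is selected and all gaps are empty.

**Algorithm 2:** `Chain`

```
Data: interval I = {s, ..., t} with |I| ≤ k^D, boundary values α, ω, integer D
if I is empty then return the empty vector
Set z_{s-1} = α, z_{t+1} = ω, and z_i = 0 for i in I
Choose s-1 = e_0 < e_1 < ... < e_q = t with q ≤ k and e_l - e_{l-1} ≤ k^{D-1}
for l = 1, ..., q do
    Set e' = e_{l-1},  e = e_l,  J = {e'+1, ..., e-1},  h = ν_e
    while z_e < h do
        Set b = ⌈(z_e + h)/2⌉
        Set d = z,  d_e = b,  d_J = z_J ∨ Chain(J, z_{e'}, b, D-1)
        if Shoot(e, z, d) succeeds then set z = d else set h = b-1
    end
    Set z_J = z_J ∨ Chain(J, z_{e'}, z_e, D-1)
end
return z_I
```

**Lemma 3.2** *For $D\ge1$, Algorithm 2 returns a solution and scans each variable at most $k(L^D-1)$ times.*

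*Proof.* We use induction on $D$. Calls with $D=0$ occur only on empty intervals.

*Feasibility.* The initial point is feasible by (P1). Suppose that `Shoot` succeeds. Then $\mathbf d\ge\mathbf z$, and each index $i$ falls under one of the following cases.

- If $d_i=z_i$, then $P_i(\mathbf d)$ holds by (P2).
- If $i\in J$ and $d_i>z_i$, then $d_i$ is the value returned by the recursive call. Its neighbours in $\mathbf d$ are at least as large as in that call, so $P_i(\mathbf d)$ holds by (P2).
- If $i\ge e$ and $d_i>z_i$, then $i$ was scanned, and $P_i(\mathbf d)$ holds by the choice of $d_{i+1}$.

The first two cases also cover the update after the `while` cycle. Hence $\mathbf z$ is always feasible, and it never decreases.

*Domination.* Fix a climb. Denote its points by $\mathbf x$, with $x_{s-1}=\alpha$ and $x_{t+1}=\omega$. Assume that, when the stage for $e$ begins, the climb never exceeds $\mathbf z$ in the coordinates up to $e'$. This is trivially true at the first stage. We claim that

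$$\text{if the climb reaches } x_e=b, \text{ then } \texttt{Shoot} \text{ succeeds.} \tag{4}$$

To prove (4), we show that every index $i$ scanned by `Shoot` has the following property: some step of the climb raises $x_i$ to $d_i$, and at that step $x_{i-1}\le d_{i-1}$.

For $i=e$, take the step that raises $x_e$ to $b$. Up to that step we have $x_{e'}\le z_{e'}$ and $x_e\le b$. By (R) and the correctness of the recursive call, $\mathbf x_J\le\mathbf d_J$. Thus $x_{e-1}\le d_{e-1}$, whether or not $J$ is empty.

Suppose that $i$ has the property. At the corresponding step, $P_i(x_{i-1},d_i,x_{i+1})$ holds. By (P2), so does

$$P_i\big(d_{i-1},\,d_i,\,\max\{x_{i+1},z_{i+1}\}\big).$$

The scan therefore finds some $c\le\max\{x_{i+1},z_{i+1}\}$. If $c=z_{i+1}$, the procedure succeeds. Otherwise $i<t$ and $x_{i+1}\ge c=d_{i+1}\ge1$. The climb then raised $x_{i+1}$ to $d_{i+1}$ at an earlier step, when $x_i<d_i$. So $i+1$ has the property as well. No scan can fail, which proves (4).

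By (4), the climb satisfies $x_e\le h$ for every value taken by $h$. When the `while` cycle ends, it therefore satisfies $x_e\le z_e$. By (R), the last recursive call then dominates the climb on $J$. This establishes the assumption for the next stage. After the last stage, $\mathbf z$ dominates the whole climb.

*Number of scans.* Each pass of the `while` cycle replaces the number $h-z_e+1$ by at most half of it, rounded up. There are thus at most $L-1$ passes per stage, and at most $k(L-1)$ calls of `Shoot` at the top level. Each of these scans a variable at most once. A variable also belongs to at most $L$ recursive calls. The maximum number $S_D$ of scans of one variable therefore satisfies

$$S_D\le k(L-1)+LS_{D-1},\qquad S_0=0.$$

This gives $S_D\le k(L^D-1)$. □

### 3.3 General graphs

**Theorem 3.1** *Let $D\ge1$ be an integer and let $k=\lceil n^{1/D}\rceil$. Given spines attaining the depth $\chi$ of $G$, a deterministic algorithm finds a point $\boldsymbol\xi\in B_{\mathbf u}$ which satisfies (2) and dominates the connected component of $\Omega$ containing $\mathbf 0$. It evaluates each function $g_j$ at most*

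$$L\,(kL^D)^{\chi} \tag{5}$$

*times. In particular, if $\Omega$ is connected, then $\boldsymbol\xi$ is an $\varepsilon$-bound.*

*Proof.* Consider system (3). Let $H$ be a connected induced subgraph of $G$, and fix values $\mathbf y$ outside $H$. By induction on $\chi(H)$, we construct a deterministic procedure that solves $(H,\mathbf y)$ and evaluates each predicate at most $L(kL^D)^{\chi(H)}$ times. The theorem follows by applying it to each component of $G$ and using Lemma 3.1.

If $H$ is a single vertex, Algorithm 2 makes at most $L-1$ scans, each consisting of one evaluation.

Otherwise, let $v_1,\dots,v_r$ be the given spine. Let $W_i$ be the union of the components of $H-\{v_1,\dots,v_r\}$ adjacent to $v_i$. Within $H$, the predicates in $W_i$ depend only on $W_i$ and $v_i$. Let $Z_i(b)$ be the solution on $W_i$ that the recursive calls return when $z_{v_i}=b$. Define $Q_i(a,b,c)$ to be the predicate $P_{v_i}$ evaluated at

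$$z_{v_{i-1}}=a,\qquad z_{v_i}=b,\qquad z_{v_{i+1}}=c,\qquad \mathbf z_{W_i}=Z_i(b).$$

The map $Z_i$ need not be monotone. However, it depends only on $b$, so the predicates $Q_i$ satisfy (P1) and (P2). We solve this chain system by Algorithm 2, which is allowed since $r\le k^D$. Then we set $\mathbf z_{W_i}=Z_i(z_{v_i})$. The resulting point is feasible for $(H,\mathbf y)$.

Take any climb of $(H,\mathbf y)$, with points $\mathbf x$. At a step that raises $x_{v_i}$ to $b$, property (R) gives $\mathbf x_{W_i}\le Z_i(b)$. Hence $Q_i(x_{v_{i-1}},b,x_{v_{i+1}})$ holds. The restriction of the climb to the spine is thus a climb of the chain system, and Lemma 3.2 gives $x_{v_i}\le z_{v_i}$ throughout. Applying (R) again gives $\mathbf x_{W_i}\le Z_i(z_{v_i})$. So $\mathbf z$ is a solution.

A scan of $v_i$ requires one computation of $Z_i(b)$ and at most $L$ evaluations of $P_{v_i}$. Hence $P_{v_i}$ is evaluated at most $kL^{D+1}$ times. The map $Z_i$ is computed at most $k(L^D-1)+1\le kL^D$ times, on components of depth at most $\chi(H)-1$. The required bound follows by induction. □

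The other work done by the algorithm is $O(n+m+\sum_j|K_j|)$ times the quantity (5). Indeed, copying $\mathbf z$ or $\mathbf d$ can be charged to the variables of the current interval, and these charges obey the same recurrence as the scans, up to a constant factor.

**Corollary 3.1** *If $\Omega$ is connected, an $\varepsilon$-bound can be found within either of the following numbers of evaluations of each constraint:*

$$n^\chi L^{\chi+1},\qquad\qquad L\Big(2L\cdot4^{\sqrt{\log_2n\,\log_2L}}\Big)^{\chi}.$$

*For fixed $\chi$ and $L=n^{o(1)}$, the second number is $n^{o(1)}$.*

*Proof.* For the first bound take $D=1$. For the second we may assume $n\ge2$. Take $D=\lceil\sqrt{\log_2n/\log_2L}\,\rceil$ and use $k\le2n^{1/D}$. □

## 4 Lower bounds

In this section an algorithm is deterministic. It knows $\mathbf u$, $\varepsilon$, the indices $i_j$ and the sets $K_j$, and it accesses the functions $g_j$ only by evaluating them.

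### 4.1 The role of connectedness

The next observation adapts the usual argument for the hardness of extremal fixed points (see [15]).

**Observation 4.1** *Let $n=2$ and $\mathbf u=(U,U)$. An algorithm that returns an $\varepsilon$-bound whenever $\Omega$ has at most two points needs at least $\lfloor U/(6\varepsilon)\rfloor$ evaluations in the worst case.*

*Proof.* Take the constraints $x_1\le x_2$ and $x_2\le g(x_1)$. For $g=g_0$, where $g_0(t)=\max\{0,t-3\varepsilon\}$, we have $\Omega=\{\mathbf 0\}$, and (2) implies $\xi_1\le2\varepsilon$.

For each positive multiple $a\le U$ of $6\varepsilon$, let

$$g_a(t)=\max\{g_0(t),\min\{a,2t-a\}\}.$$

For $g=g_a$ we have $\Omega=\{\mathbf 0,(a,a)\}$, so the output must differ from that for $g_0$. But $g_a=g_0$ outside $(a-3\varepsilon,a+3\varepsilon)$. When run on $g_0$, the algorithm must therefore evaluate $g$ in each of these disjoint intervals. □

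On the connected instance $g_0$, each iteration of Algorithm 1 of [4] lowers $\min\{x_1,x_2\}$ by at most $3\varepsilon$. That algorithm thus needs at least $(U-2\varepsilon)/(3\varepsilon)$ iterations, while Theorem 3.1 gives $O(L^2)$ evaluations.

### 4.2 Hard instances on trees

Fix integers $p,b\ge1$ and put $R=2^b$. We build a nested search problem. The root variable must find a hidden number. The outcome of each comparison with that number is encoded in the sum of two further hidden numbers, and so on for $p$ rounds.

*Nodes and levels.* Take the complete rooted tree of height $p$ in which every inner node has four children. The children of each node form two pairs, labelled $\sigma=1$ and $\sigma=2$. The root has label $1$, and a fictitious parent whose variable is the constant $0$. We write $\pi(v)$ for the parent of $v$ and $\sigma_v$ for the label of $v$.

Set $u_{\rm root}=R$, and $u_c=Ru_v/2$ for each child $c$ of $v$. The *levels* of $v$ are the integers $1,\dots,u_v$. They are divided into *blocks* $\{qR+1,\dots,qR+R\}$, $q=0,1,\dots$. We say that block $q$ of a child $c$ *serves* level $2q+\sigma_c$ of its parent. Thus each level of an inner node is served by one block in each child of one pair.

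*Hidden data.* Block $q$ of node $v$ has a *key* $\kappa_v(q)\in\{0,\dots,R-1\}$. The key determines the *bits* of the block:

$$\beta_v(qR+i)=\begin{cases}0&\text{if } i\le\kappa_v(q),\\ 1&\text{if } i>\kappa_v(q),\end{cases}\qquad i=1,\dots,R.$$

The keys are subject to one rule. If level $\ell$ of $v$ is served by block $q$ of the children $c$ and $\tilde c$, then

$$\kappa_c(q)+\kappa_{\tilde c}(q)=R-1-\beta_v(\ell). \tag{6}$$

We write $\kappa$ for the only key of the root. Define

$$a_v(q)=qR+\kappa_v(q),\qquad \psi_v(qR+i)=2q+\sigma_v-1+2\beta_v(qR+i).$$

The number $\psi_v(\ell)$ will be the value that the parent must reach before $v$ can reach level $\ell$. The function $\psi_v$ is nondecreasing. If block $q$ of $c$ serves level $\ell$, then the levels $\ell'$ of $c$ satisfy

$$\psi_c(\ell')\le\ell-1\ \text{ for }\ell'\le a_c(q),\qquad \psi_c(\ell')\ge\ell+1\ \text{ for }\ell'>a_c(q). \tag{7}$$

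*Constraints.* From each pair of leaves we discard one. Its keys remain part of the hidden data. Every retained node $v$ receives two variables, $x_v$ and a copy $x_{v'}$, both in $[0,u_v]$. For a level $\ell$ of $v$, put

$$s_{v,\ell}(\mathbf x)=x_{\pi(v)}-\psi_v(\ell)+2\sum_c\big(x_c-a_c(q)\big). \tag{8}$$

The sum is over the retained children $c$ having a block $q$ that serves $\ell$. It has at most two terms, and none if $v$ is a leaf.

Let $\Lambda(t)=\max\{0,1-|t|\}$ and $[t]_0^1=\min\{1,\max\{0,t\}\}$, and define

$$\Gamma_v(t,\mathbf x)=t-\sum_{\ell=1}^{u_v}\Lambda(t-\ell)\,[-s_{v,\ell}(\mathbf x)]_0^1 .$$

The constraints of node $v$ are

$$x_{v'}\le x_v,\qquad x_v\le\Gamma_v(x_{v'},\mathbf x). \tag{9}$$

As a function of $t$, the sum in $\Gamma_v$ interpolates numbers in $[0,1]$ linearly between the integers, and vanishes at $0$. Hence $\Gamma_v$ vanishes at $t=0$ and has slopes in $[0,2]$. It is continuous, and nondecreasing in the variables of the parent and the children. It does not involve $x_v$. So (9) belongs to class (1).

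The dependency graph is the retained tree with one extra vertex $v'$ attached to each node $v$. It has fewer than $2\cdot4^p$ vertices and maximum degree at most $6$. The subtree of a parent of leaves is a path of five vertices with one further vertex attached, so it has pathwidth $1$. Each further generation adds at most one to the pathwidth, since the new root can be put in all bags. The whole tree therefore has pathwidth at most $p$.

**Lemma 4.1** *Let $0<\eta\le1/8$, and let $\mathbf x\in B_{\mathbf u}$ violate no constraint (9) by more than $\eta/16$. Put $r_v=\lceil x_v-\eta\rceil$, so that $r=0$ at the fictitious parent. If $r_v\ge1$, then $r_{\pi(v)}\ge\psi_v(r_v)$.*

*Proof.* We use induction from the leaves. Let $\ell=r_v\ge1$. From (9) and the bound on the slopes,

$$x_v\le\Gamma_v(x_v,\mathbf x)+3\eta/16 .$$

Since $\ell-1+\eta<x_v\le\ell+\eta$, we have $\Lambda(x_v-\ell)\ge\eta$. It follows that $s_{v,\ell}(\mathbf x)\ge-3/16$.

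Let $c$ occur in the sum (8). If $r_c>a_c(q)$, the inductive assumption and (7) would give $r_v\ge\ell+1$, which is false. Hence $x_c\le a_c(q)+\eta$. Substituting in (8) gives

$$x_{\pi(v)}\ge\psi_v(\ell)-4\eta-\tfrac3{16}>\psi_v(\ell)-1+\eta ,$$

which is the assertion. □

**Lemma 4.2** *For every choice of keys satisfying (6), the set $\Omega$ is connected. For $\varepsilon=2^{-7}$, every $\varepsilon$-bound satisfies $\kappa\le\xi_{\rm root}\le\kappa+1/8$.*

*Proof.* Let $\phi_v(y)$ be the number of levels $\ell$ of $v$ with $\psi_v(\ell)\le y$. For $\ell=0,\dots,u_v$, define a state $X_v(\ell)$ of the subtree of $v$ as follows: $x_v=x_{v'}=\ell$, and each retained child $c$ is in state $X_c(\phi_c(\ell))$.

We claim that, for every integer $y\ge0$, there is a continuous nondecreasing curve from $\mathbf 0$ through $X_v(0),\dots,X_v(\phi_v(y))$ along which all constraints of the subtree hold, provided that $x_{\pi(v)}\ge y$.

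We argue by induction from the leaves, keeping $x_{v'}=x_v$. The constraints of $v$ then hold if $s_{v,\ell}\ge0$ for all levels $\ell$ with $|x_v-\ell|<1$. With $x_v=0$ there is no such level, so the curves of the children lead to $X_v(0)$.

Suppose that $X_v(\ell-1)$ has been reached and $\ell\le\phi_v(y)$. Consider any level $\ell''\le\ell$ of $v$, served by block $q$ of a retained child $c$. By (7),

$$x_c=\phi_c(\ell-1)\ge\phi_c(\ell''-1)\ge a_c(q).$$

Thus $s_{v,\ell''}\ge y-\psi_v(\ell'')\ge0$ for all $\ell''\le\ell$, and we can raise $x_v$ continuously to $\ell$. We then raise each child to $X_c(\phi_c(\ell))$ by induction. By monotonicity, neither move violates a constraint on a variable that stays fixed. This proves the claim.

Since $\phi_{\rm root}(0)=\kappa$, there is a curve $\boldsymbol\gamma$ in $\Omega$ from $\mathbf 0$ to $\mathbf x^*=X_{\rm root}(\kappa)$.

Now let $\mathbf x\in\Omega$. Apply Lemma 4.1 with $\eta$ so small that $r_v=\lceil x_v\rceil$ for all $v$. It gives $r_v\le\phi_v(r_{\pi(v)})$. Working down from the root, and using $x_{v'}\le x_v$, we obtain $\mathbf x\le\mathbf x^*$. Hence $\bar{\mathbf x}=\mathbf x^*$, and the curve $\mathbf x\vee\boldsymbol\gamma$ joins $\mathbf x$ to $\bar{\mathbf x}$ within $\Omega$. So $\Omega$ is connected.

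Finally, an $\varepsilon$-bound satisfies $\xi_{\rm root}\ge\bar x_{\rm root}=\kappa$. Lemma 4.1 with $\eta=1/8$ gives $\lceil\xi_{\rm root}-1/8\rceil\le\kappa$. □

Call a *query* the reading of one bit of a leaf, whether retained or discarded.

**Lemma 4.3** *Queries can be answered in such a way that, after fewer than $b^{p+1}$ of them, two values of $\kappa$ are consistent with the answers and with (6).*

*Proof.* The *height* of a bit is the distance of its node from the leaves. A bit of positive height has two keys, namely those in (6), and $2R$ *sub-bits*, namely the bits of these two blocks. A *completion* of a bit with a given value is a choice of all the keys below it that satisfies (6). Distinct sub-bits have disjoint sets of keys below them, so they can be completed independently.

We first prove that, for a bit of height $e$, fewer than $b^e$ queries at or below it can be answered so that both of its values keep a consistent completion. For $e=0$ there is no query to answer.

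Let $e\ge1$. We maintain an interval of integers $I$, initially $\{0,\dots,R-1\}$, and regard $t\in I$ as standing for the pair of keys $(t,R-1-t)$. Queries at or below a sub-bit are answered by its own strategy, until that sub-bit receives its $b^{e-1}$-th query. Before answering this query we *freeze* the sub-bit, as follows.

Its value is a threshold function of $t$. We choose a value taken on at least half of $I$, and restrict $I$ accordingly. By induction, the sub-bit has a completion with this value that agrees with its earlier answers. We fix this completion and use it from then on.

After fewer than $b^e$ queries, fewer than $b$ sub-bits are frozen. Hence $I$ contains two consecutive integers $t$ and $t+1$. The frozen sub-bits of the first key agree with every value in $I$, and those of the second key agree with every value in $R-1-I$. Both pairs

$$(t,\ R-1-t)\qquad\text{and}\qquad(t,\ R-2-t)$$

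therefore agree with all frozen sub-bits. The other sub-bits can be completed with whatever values these pairs require. By (6), the two pairs give the bit the values $0$ and $1$. This completes the induction.

Now apply the same strategy to the $R$ bits of the root, which have height $p$, with $I$ the set of candidates for $\kappa$. After fewer than $b^{p+1}$ queries, fewer than $b$ of these bits are frozen, and two candidates remain. □

**Theorem 4.1** *For all integers $p,b\ge1$ there is a family of instances with the same $\mathbf u$, $\varepsilon$ and dependency graph, such that:*

- *$\Omega$ is connected in every instance;*
- *the graph is a tree with $n<2\cdot4^p$, maximum degree at most $6$, and pathwidth at most $p$, so that $\chi\le p$;*
- *$L\le b(p+1)+9$.*

*Every deterministic algorithm that accesses the $g_j$ only by evaluation, and returns an $\varepsilon$-bound on all these instances, performs at least $b^{p+1}/4$ evaluations on one of them.*

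*Proof.* Take the instances (9) with $\varepsilon=2^{-7}$. The bound on $L$ follows from $u_v\le R^{p+1}$. By Lemma 4.2, the output determines $\kappa$. By Lemma 4.3, it remains to show that each evaluation can be simulated with at most four queries.

An evaluation of $\Gamma_v$ involves at most two levels $\ell$. For each of them there are three cases.

- If $v$ is a leaf, then $s_{v,\ell}$ depends on the hidden data only through the bit $\beta_v(\ell)$.
- If both children serving $\ell$ are retained, then the hidden terms in (8) cancel by (6). No query is needed.
- If one of these children, $\tilde c$, is a discarded leaf, then (6) gives $-s_{v,\ell}=A-2\kappa_{\tilde c}(q)$ for a known number $A$. Put $i=\lfloor(A-1)/2\rfloor+1$. Then $[-s_{v,\ell}]_0^1$ equals $1$ if $\kappa_{\tilde c}(q)<i$, and $0$ if $\kappa_{\tilde c}(q)>i$. At most two bits of $\tilde c$ distinguish these cases from each other and from $\kappa_{\tilde c}(q)=i$.

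The constraints $x_{v'}\le x_v$ contain no hidden data. □

**Corollary 4.1** *For deterministic algorithms based on evaluations, and for every fixed $\chi\ge1$, the exponent $\chi+1$ of $L$ in Corollary 3.1 cannot be lowered, whatever the dependence on $n$. Moreover, no such algorithm uses a number of evaluations polynomial in $n$ and $L$ on all connected instances whose graph is a tree.*

*Proof.* For the first statement, fix $p=\chi$ and let $b\to\infty$. For the second, take $b=4^p$. Then $n<2b$ and $L=O(b\log b)$, while $b^{p+1}=b^{1+\log_4b}$. □

## 5 Velocity planning along a given trajectory

As in [4], a path of length $s_f$ is sampled at $n\ge3$ points with step $h=s_f/(n-1)$, and $w_i$ is the squared velocity at point $i$. The travel time is

$$T(\mathbf w)=\sum_{i=1}^{n-1}\frac{2h}{\sqrt{w_i}+\sqrt{w_{i+1}}}.$$

The velocity and acceleration limits are

$$0\le w_i\le u_i,\qquad |w_{i+1}-w_i|\le hA_T, \tag{10}$$

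where $u_1=u_n=0$, and $0<u_i\le\bar v^2$ otherwise. If we add any three-point constraints of class (1), the dependency graph is a path. Since $T$ is nonincreasing, the greatest feasible profile $\bar{\mathbf w}$ is optimal.

### 5.1 The nonlinear lower jerk limit

We first give a condition under which an $\varepsilon$-bound yields an exactly feasible point.

**Observation 5.1** *Suppose that, for some $c>0$,*

$$g_j(\lambda\mathbf x)\ge\lambda g_j(\mathbf x)+(1-\lambda)c\qquad\forall j\in M,\ \lambda\in[0,1],\ \mathbf x\in B_{\mathbf u}. \tag{11}$$

*Then $\Omega$ is connected. If $\rho>0$ and $\boldsymbol\xi$ is an $\varepsilon$-bound with $\varepsilon=c\rho$, then $\boldsymbol\xi/(1+\rho)\in\Omega$.*

*Proof.* Connectedness follows from Observation 2.1. For $\lambda=1/(1+\rho)$ we have $\lambda\varepsilon=(1-\lambda)c$. Hence

$$\lambda\xi_{i_j}\le\lambda g_j(\boldsymbol\xi)+(1-\lambda)c\le g_j(\lambda\boldsymbol\xi).\qquad\square$$

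The jerk equals $\frac12w''\sqrt w$. Bounding it from below by $-J_0$, where $J_0>0$, leads to the nonconvex constraints

$$\sqrt{w_i}\,(2w_i-w_{i-1}-w_{i+1})\le\theta,\qquad \theta=2J_0h^2,\quad i=2,\dots,n-1. \tag{12}$$

As noted in [7], these belong to class (1). They read $w_i\le\varphi(w_{i-1}+w_{i+1})$, where $\varphi$ is the inverse of the increasing function $y\mapsto2y-\theta/\sqrt y$, $y>0$.

**Corollary 5.1** *Fix the positive constants $s_f$, $\bar v$, $A_T$, $J_0$ and an integer $D\ge1$. For $0<\rho\le1$, a profile $\mathbf w$ that satisfies (10) and (12) exactly, with*

$$\frac{\bar{\mathbf w}}{1+\rho}\le\mathbf w\le\bar{\mathbf w},\qquad T(\mathbf w)\le\sqrt{1+\rho}\;T(\bar{\mathbf w}),$$

*can be computed with $O\big(n^{1+1/D}\log^{D+1}(n/\rho)\big)$ arithmetic operations. If $1/\rho$ is polynomial in $n$, then $n^{1+o(1)}$ operations suffice.*

*Proof.* We verify (11) with

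$$c=\min\Big\{hA_T,\ \frac{\theta}{2\sqrt{\bar v^2+\theta^{2/3}}}\Big\}.$$

This is immediate for the acceleration constraints. For (12), let $0\le s\le2\bar v^2$ and $y=\varphi(s)$. Then $y\le\bar v^2+\theta^{2/3}$, and so $c\le\theta/(2\sqrt y)\le y$. The number $y'=\lambda y+(1-\lambda)c$ thus lies in $(0,y]$, and

$$2y'-\frac\theta{\sqrt{y'}}\le2\lambda y+2(1-\lambda)c-\frac\theta{\sqrt y}\le\lambda\Big(2y-\frac\theta{\sqrt y}\Big)=\lambda s .$$

Hence $y'\le\varphi(\lambda s)$, which is (11).

Take $\varepsilon=c\rho$. Since $1/c=O(n^2)$, we have $L=O(\log(n/\rho))$. Each predicate (3) takes a constant number of operations, because a comparison with $\varphi(s)$ can be made through (12). Apply Theorem 3.1 with $\chi=1$, and then Observation 5.1. The bound on the travel time holds because $T$ is nonincreasing and homogeneous of degree $-1/2$. The last statement follows from Corollary 3.1. □

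### 5.2 Acceleration and NAR constraints

In place of (12), [4] uses the linear Negative Acceleration Rate (NAR) constraints

$$2w_i-w_{i-1}-w_{i+1}\le2\delta,\qquad i=2,\dots,n-1, \tag{13}$$

with a constant $\delta>0$. It handles them in $O(n^2)$ operations, and alternates that step with the acceleration step until a tolerance is met. A linear-time pass for linear constraints of this kind is used in [7]. As an elementary complement, we record that no alternation is needed.

**Observation 5.2** *The greatest profile satisfying (10) and (13) can be computed exactly with $O(n)$ operations.*

*Proof.* Compute the greatest profile $\mathbf y$ satisfying (10) by the forward and backward passes of [11]. Constraints (13) say that the sequence $w_i+\delta i^2$ is convex. Let $w_i+\delta i^2$ be the lower convex envelope of $y_i+\delta i^2$. It is found in linear time, since the abscissas are sorted [1]. Then $\mathbf w$ is the greatest vector below $\mathbf y$ satisfying (13). In particular $\mathbf w\ge\mathbf 0$, and it only remains to check the acceleration limits.

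Suppose that $w_{i+1}-w_i>hA_T$, with $i$ as small as possible. Then $w_i<y_i$, since otherwise $w_{i+1}-w_i\le y_{i+1}-y_i\le hA_T$. So $i>1$ and the envelope is linear around $i$, which means that (13) is active at $i$. This gives

$$w_i-w_{i-1}=w_{i+1}-w_i+2\delta>hA_T,$$

contrary to the choice of $i$. The opposite acceleration limit follows by symmetry. □

## 6 Conclusions and future work

For connected feasible regions, the iteration bound $\sum_iu_i/\varepsilon$ of [4] can be replaced by $n^\chi L^{\chi+1}$ evaluations of each constraint. This is polynomial in $n$ and in the number of digits of accuracy for chains, cycles and forests of bounded pathwidth. For deterministic algorithms based on evaluations, the exponent of $L$ is optimal, no polynomial bound holds on all trees, and connectedness cannot be dropped.

Several questions remain open. Our results do not decide whether every class of graphs of bounded pathwidth, such as those of wider banded systems, admits a polynomial bound. The lower bounds are proved only for deterministic algorithms. The upper jerk limit, like the Positive Acceleration Rate constraints of [4], lies outside class (1). When it is imposed, Section 5 gives a range reduction and a lower bound on the travel time, but not an optimal profile. Finally, the results are worst-case bounds, and we have not tested the algorithm computationally.
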